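# Minimax limits on the gain from jointly modelling multivariate continuous outcomes in stepped wedge designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Power formulas for stepped wedge cluster randomized trials with multivariate outcomes treat the intracluster correlation coefficients (ICCs) as known. They then predict that a joint model is at least as efficient as separate models. We determine how much of this gain survives estimation of the ICCs, in the worst case, under the normal multivariate linear mixed model with equal cluster-period sizes.

Consider a standard design with $I$ clusters, $T\ge3$ periods and $L$ endpoints, and put $w=(T-1)/(2T)$. Suppose the formula promises relative efficiency $g>1$ for an endpoint. If $I\to\infty$ and $L/I\to\gamma\in(0,1)$, the largest fraction of the promised variance reduction that any estimator can guarantee is exactly
$$\frac{g-1}{g-1+w\gamma/(1-\gamma)}.$$
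One explicit estimator attains this fraction for every $g$. Its Wald test is asymptotically valid and has the best possible worst-case power for that endpoint. If $L\ge I$, no part of the gain can be guaranteed.

For $T\ge5$ and $I\ge2L+7$ we also prove a finite-sample rule. To deliver the variance given by the formula at all ICC values, $w(L-1)$ additional clusters are necessary and $w(L+3.5)$ are sufficient.

## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times. Such trials are usually planned with a linear mixed model containing period effects and random effects for clusters and cluster-periods [1–3]. Many measure several outcomes, such as the subscales of a questionnaire, and randomize few clusters.

Davis-Plourde, Taljaard and Li [4] derived the covariance matrix of the intervention effect estimators under a multivariate linear mixed model (MLMM). For ICCs that are common across endpoints, they proved that the MLMM is at least as efficient as separate analyses, and typically more so. Their framework has since been used to optimize cost-effectiveness trials [5]. These calculations take the covariance matrices as known, although the number of ICCs grows quadratically with the number of endpoints. The simulations in [4] cover two endpoints, and the number of clusters needed for more was left open.

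The effect of estimating variance components is usually handled by expansions with a fixed number of parameters [6,7]. The underlying problem is the recovery of inter-block information [8,9]. For vector outcomes, Chiou and Cohen [10] showed that the usual combined estimator fails to improve uniformly on a single sample mean, and Loh [11] proposed shrinkage alternatives. Boca et al. [12] found that the benefit of multivariate meta-analysis can erode when a large covariance matrix must be estimated. These results concern particular procedures. They do not say what the best analysis can achieve.

In this article we answer that question in the minimax sense. The closest results known to us concern prediction in linear regression. Mourtada [13] expressed the unrestricted minimax risk through leverage, and part (a) of Theorem 1 uses the same mechanism. Dicker [14] obtained a risk curve of the same algebraic form as ours for linearly equivariant predictors. Our lower bound applies to all estimators and tests. The matching upper bound must exploit the ordering of two unknown covariance matrices, which produces the design factor $w$.

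Section 2 reduces the MLMM to a two-sample problem. Section 3 gives the lower bound, an analysis that attains it, and the finite-sample rule. Section 4 illustrates the results and Section 5 discusses their scope. Proofs are in the Appendices.

## 2 Modelling Multivariate Outcomes with Unknown ICCs

Consider a complete cross-sectional design with $I\ge3$ clusters, $T$ periods and $N$ subjects per cluster-period. The MLMM of [4] for the $L$ outcomes of a subject is
$$Y_{ijk}=\beta_j+X_{ij}\delta+b_i+s_{ij}+\epsilon_{ijk}.\tag{1}$$
Here $X_{ij}$ indicates the intervention, and the period effects $\beta_j\in\mathbb R^L$ are unrestricted. The last three terms are independent centred normal vectors with unknown positive definite covariance matrices $\Sigma_b,\Sigma_s,\Sigma_\epsilon$.

Put $A=\Sigma_s+\Sigma_\epsilon/N$ and $B=A+T\Sigma_b$, and define the design constants
$$a=\sum_{i,j}(X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\bar X)^2,\qquad b=T\sum_i(\bar X_{i\cdot}-\bar X)^2,\qquad w=\frac b{a+b}.$$
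We assume $a,b>0$. A *standard design* has $T\ge3$ and equally many clusters crossing over in each of periods $2,\dots,T$. Direct summation then gives $b=I(T-2)/12$ and $w=(T-1)/(2T)$.

Decompose the $I\times T$ table of cluster-period means orthogonally into period means, cluster contrasts and interactions. In each of the last two spaces, choose an orthonormal basis whose first vector is proportional to the projection of $(X_{ij})$. After rescaling, the coordinates are independent vectors
$$\hat\delta^W\sim\mathcal N(\delta,P),\qquad x_1,\dots,x_m\sim\mathcal N(0,P),$$
$$\hat\delta^B\sim\mathcal N(\delta,Q),\qquad y_1,\dots,y_n\sim\mathcal N(0,Q),$$
where
$$P=A/a,\qquad Q=B/b,\qquad m=(I-1)(T-1)-1,\qquad n=I-2.$$
The vectors $\hat\delta^W$ and $\hat\delta^B$ are the within-cluster and between-cluster estimators. Write $\hat P=\sum x_ix_i^\top/m$ and $\hat Q=\sum y_iy_i^\top/n$.

The remaining data are independent of these vectors. They consist of the period means, whose expectations are unrestricted, and the deviations within cluster-periods, whose law depends only on $\Sigma_\epsilon$.

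The covariance formula of [4] and the univariate Hooper and Girling variance [2,3] are, respectively,
$$\Omega=(P^{-1}+Q^{-1})^{-1},\qquad \Omega^{\rm HG}_l=(1/P_{ll}+1/Q_{ll})^{-1}.\tag{2}$$

For a matrix $K$ computed from $(\hat P,\hat Q)$, define
$$\hat\delta(K)=\hat\delta^W-K^\top(\hat\delta^W-\hat\delta^B).$$
Given $(\hat P,\hat Q)$, this estimator is normal with mean $\delta$ and covariance
$$\Omega+(K-K^*)^\top(P+Q)(K-K^*),\qquad K^*=(P+Q)^{-1}P.\tag{3}$$

Since $B\succeq A$, we have $P\preceq w(P+Q)$, and hence $P\preceq\Omega/(1-w)$. A linear transformation of the endpoints therefore gives *canonical coordinates* in which
$$P+Q=\mathbf I,\qquad P=\operatorname{diag}(h_1,\dots,h_L),\qquad 0<h_j\le w.\tag{4}$$
In these coordinates $K^*=P$ and $\Omega=PQ$.

## 3 Design Considerations: The Attainable Gain from Multivariate Outcomes

### 3.1 Promised and Attainable Variance

The relative efficiency promised for endpoint $l$ is $g_l=\Omega^{\rm HG}_l/\Omega_{ll}$. It lies between $1$ and $1/(1-w)$, because $\Omega_{ll}\le\Omega_l^{\rm HG}\le P_{ll}$.

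For a set $\mathcal G$ of such values, define
$$\mathcal R(\mathcal G)=\inf_{\hat\delta_1}\ \sup_{g_1\in\mathcal G}\ \frac{E(\hat\delta_1-\delta_1)^2}{\Omega_{11}}.$$
The infimum is over all estimators based on the individual-level data. The supremum is over all parameters of (1) with $g_1\in\mathcal G$. We write $\mathcal R$ when $g_1$ is unrestricted. Thus $\mathcal R$ is the smallest factor by which formula (2) must be inflated to become a guarantee.

Our results are expressed through
$$\Psi(g,\gamma)=1+\frac{(g-1)\nu}{g-1+\nu},\qquad \nu=\frac{w\gamma}{1-\gamma}\qquad(0<\gamma<1),\tag{5}$$
with $\Psi(g,\gamma)=g$ for $\gamma\ge1$. A value of $1$ means that the whole gain is realized, and a value of $g$ means that none is. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.2 A Limit for Every Analysis

**Theorem 1.** *Assume model (1) with $L\ge2$ and $a,b>0$. Let $1<g<1/(1-w)$, and let $\mathcal G$ be any open interval containing $g$.*

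*(a) For all $I$ and $L$,*
$$\mathcal R\ \ge\ \left\{1-w\min\left(\frac{L-1}{I-1},\,1\right)\right\}^{-1}.$$

*(b) If $L\ge I$, then $\mathcal R(\mathcal G)\ge g$. Moreover $\mathcal R=1/(1-w)$, and $\hat\delta_1^W$ attains this value.*

*(c) Let $I\to\infty$ with $w$ fixed and $L/I\to\gamma>0$. Then*
$$\liminf\mathcal R(\mathcal G)\ge\Psi(g,\gamma).$$
*Further, fix $\eta>0$ and take any tests of $\delta_1=0$ whose size over $\{g_1\in\mathcal G\}$ is at most $\alpha+o(1)$. The infimum of their power over $\{g_1\in\mathcal G,\ \delta_1=\eta\,\Omega_{11}^{1/2}\}$ is at most*
$$\Phi\{\eta\,\Psi(g,\gamma)^{-1/2}-z_\alpha\}+o(1).$$

The proof is in Appendix A. It holds with $\delta_2,\dots,\delta_L$ fixed at arbitrary values, so the power bound also applies to the intersection-union test for co-primary outcomes.

The main step constructs a prior under which the regression of endpoint 1 on the other endpoints has exactly isotropic normal coefficients in the Gram–Schmidt basis of the observed data. It uses the classical Hunt–Stein device of averaging over the triangular group [15].

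### 3.3 An Analysis That Attains the Limit

Suppose $L<n$. Estimating the weights uses $L$ degrees of freedom, which we divide between the two strata. For $r>0$ put
$$K(r)=r(r\hat P+\hat Q)^{-1}\hat P,\qquad \hat d=\operatorname{tr}K(r),\qquad \hat k_W=1-\frac{\hat d}m,\qquad \hat k_B=1-\frac{L-\hat d}n.$$
Let $\hat r$ be the smallest solution of
$$r\,\hat k_W(r)=\hat k_B(r).\tag{6}$$
A solution exists by continuity, since both factors lie in $[1-L/n,1]$. All quantities below are evaluated at $\hat r$.

For endpoint $l$, let $e_l$ be the $l$th coordinate vector, $v=K(\hat r)e_l$ and $u=e_l-v$. Define
$$\hat\omega_l=\frac{u^\top\hat Pu}{\hat k_W}+\frac{v^\top\hat Qv}{\hat k_B},\qquad 
\hat\nu_l=\frac{u^\top\hat Pu}{\hat k_W^2}+\frac{v^\top\hat Qv}{\hat k_B^2}-\hat\omega_l,$$
$$\hat\Delta_l=\max\left\{(1/\hat P_{ll}+1/\hat Q_{ll})^{-1}-\hat\omega_l,\ 0\right\}.$$
These estimate, in turn, the promised variance, the cost of estimating the weights, and the promised variance reduction. The squared denominators are those of generalized cross-validation [16].

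The separate analysis of endpoint $l$ is
$$\hat\delta_l^{\rm sep}=(1-\hat\lambda_l)\hat\delta^W_l+\hat\lambda_l\hat\delta^B_l,\qquad \hat\lambda_l=\hat P_{ll}/(\hat P_{ll}+\hat Q_{ll}).$$
With $\hat c_l=\hat\Delta_l/(\hat\Delta_l+\hat\nu_l)$, our estimator and its variance estimate are
$$\tilde\delta_l=\hat c_l\,\hat\delta_l\{K(\hat r)\}+(1-\hat c_l)\,\hat\delta_l^{\rm sep},\qquad \hat\sigma_l^2=\hat\omega_l+\hat c_l\hat\nu_l.\tag{7}$$

**Theorem 2.** *Assume model (1). Fix $\varepsilon>0$, and suppose $1/T\le w\le1-\varepsilon$ and $L\le(1-\varepsilon)n$. The following hold as $I\to\infty$, uniformly over $l$ and all covariance matrices.*

*(a) The estimator $\tilde\delta_l$ is unbiased, and*
$$\operatorname{var}(\tilde\delta_l)\le\Omega_{ll}\{\Psi(g_l,L/n)+O(I^{-1/2})\}.$$

*(b) The statistic $(\tilde\delta_l-\delta_l)/\hat\sigma_l$ converges in law to $\mathcal N(0,1)$. For fixed $\eta>0$ and $\delta_l=\eta\,\Omega_{ll}^{1/2}$, the test that rejects when $\tilde\delta_l>z_\alpha\hat\sigma_l$ has power at least*
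$$\Phi\{\eta\,\Psi(g_l,L/n)^{-1/2}-z_\alpha\}-o(1).$$

*Without any restriction on $L$, $\operatorname{var}(\hat\delta_l^{\rm sep})=\Omega_{ll}\{g_l+O(I^{-1/2})\}$.*

The proof is in Appendix B. Every standard design satisfies $1/T\le w<1/2$. For these designs, with $T$ fixed and $L/I\to\gamma>0$, Theorems 1 and 2 match as $\mathcal G$ shrinks to $g$. The asymptotic minimax variance is therefore $\Psi(g,\gamma)\,\Omega_{ll}$.

For $\gamma<1$, the fraction of the promised reduction that can be guaranteed is
$$\frac{g-\Psi(g,\gamma)}{g-1}=\frac{g-1}{g-1+w\gamma/(1-\gamma)}.\tag{8}$$
For $\gamma\ge1$ it is zero. So joint modelling can be guaranteed to help precisely when there are asymptotically fewer endpoints than clusters. By (8), securing half of the gain takes $1+w/(g-1)$ clusters per endpoint.

Since $\Psi(g,\gamma)\le g$, the estimator (7) is asymptotically never worse than the separate analysis.

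### 3.4 Finite Numbers of Clusters

A second construction gives explicit constants. Following Scheffé [17], pair $n$ of the within-cluster residuals with the between-cluster residuals:
$$d_i=x_i-y_i\quad(i\le n),\qquad S=\sum_{i\le n}d_id_i^\top,\qquad \tilde P=\frac1{m-n}\sum_{i>n}x_ix_i^\top.$$
Define
$$K_0=S^{-1}\Big\{(1-w)(n-L-1)\tilde P+w\sum_{i\le n}d_ix_i^\top\Big\},\qquad \bar K=E(K_0\mid\hat P,\hat Q).$$

The matrix $K_0$ mixes a weight of Efron–Morris type [18] with a covariance adjustment in the sense of Rao [19]. The errors of the two parts are uncorrelated, and this is what reduces the cost by the factor $w$.

The conditional expectation involves no unknown parameters. It is the average of $K_0$ over independent uniform rotations of the two residual bases, so it does not depend on the pairing.

**Theorem 3.** *Assume model (1) with $T\ge4$ and $I\ge L+6$. Put $q=(L+2)/(I-L-5)$, and suppose*
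$$(T-2)w\ge(1-w)(1+q).\tag{9}$$
*Let $c=\{1+(1-w)q\}^{-1}$. Then $\hat\delta(c\bar K)$ is unbiased and, for all covariance matrices,*
$$\operatorname{cov}\{\hat\delta(c\bar K)\}\ \preceq\ \left(1-w\,\frac{L+2}{I-3}\right)^{-1}\Omega .$$

The proof is in Appendix C. Together with Theorem 1(a), it gives a sample size rule.

**Corollary 1.** *In a standard design with $T\ge5$, $L\ge2$ and $I\ge2L+7$,*
$$\left(1-w\,\frac{L-1}{I-1}\right)^{-1}\le\ \mathcal R\ \le\left(1-w\,\frac{L+2}{I-3}\right)^{-1}.\tag{10}$$
*Suppose the trial must achieve, at all parameter values, mean squared errors no larger than the variances that (2) assigns to $I_0$ clusters. Then $I\ge I_0+w(L-1)$ is necessary, and $I\ge I_0+w(L+3.5)$ is sufficient.*

*Proof.* Here $(T-2)w/(1-w)=(T-2)(T-1)/(T+1)\ge2\ge1+q$. So (9) holds and (10) follows.

Since $\Omega$ is proportional to $1/I$, the requirement forces $I_0\le I/\mathcal R\le I-w(L-1)$. For sufficiency, $(L+2)/(I-3)\le1/2$ gives $I(L+2)/(I-3)\le L+3.5$, and Theorem 3 applies. ∎

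Each endpoint therefore costs a little under half a cluster. The necessary and sufficient numbers differ by fewer than $2.25$ clusters.

### 3.5 Extensions to Closed-Cohort Designs

The closed-cohort model of [4] adds a subject effect with covariance $\Sigma_\gamma$. The reduction in Section 2 then holds with $B=A+T(\Sigma_b+\Sigma_\gamma/N)$. Theorems 2 and 3 use only this reduction and $B\succeq A$, so they are unchanged.

Theorem 1 also holds. In Appendix A, once $\sigma$ is chosen, fix $\Sigma_\gamma$ at a sufficiently small multiple of the identity. The deviations within cluster-periods then have a fixed law, and the proof proceeds as written.

## 4 Application to a Design Example

Davis-Plourde et al. [4] planned a trial with two quality of life subscales, $I=16$, $T=5$ and $N=12$, so that $w=0.4$. Table 1 evaluates (10) for this design and for larger ones.

**Table 1.** Lower and upper bounds on the minimax inflation $\mathcal R$ in standard five-period designs.

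| | $L=2$ | $L=4$ | $L=8$ |
|---|---|---|---|
| $I=16$ | 1.03–1.14 | 1.09–1.23 | 1.23–1.67* |
| $I=24$ | 1.02–1.08 | 1.06–1.13 | 1.14–1.24 |
| $I=48$ | 1.01–1.04 | 1.03–1.06 | 1.06–1.10 |

\*Condition (9) fails here. The upper bound shown is $1/(1-w)$, from the within-cluster estimator.

The planning values in [4] were within-period ICCs $(0.006,0.029)$, between-period ICCs $(0.00002,0.0068)$ and an intra-subject ICC of $0.58$. The other between-endpoint ICCs were zero. Substitution in (2) gives $g_1=1.000$ and $g_2=1.005$.

By the asymptotic rule (8), guaranteeing half of a gain as small as $g_2$ would take more than 70 clusters per endpoint. A promised gain of 5% would take nine, and a gain of 20% would take three.

## 5 Discussion

Under model (1), the gain from a joint analysis competes with a cost of $w\gamma/(1-\gamma)$ for learning how to combine the endpoints. For standard designs, formula (5) gives the exact asymptotic worst-case balance between the two. Corollary 1 converts the cost into clusters.

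The results have three main limitations.

- **The lower bounds are worst-case statements.** In the least favourable configurations, the other endpoints have very large cluster variances with an ill-conditioned covariance matrix. Reliable structural knowledge, such as common ICCs across endpoints, may reduce the cost. In particular, Table 1 does not show that the design in [4] is underpowered at its planning values.
- **The power results are asymptotic and concern one endpoint at a time.** The finite-sample guarantee concerns variance. Theorem 2(b) gives an asymptotically valid intersection-union test, but we have not derived its joint power.
- **The model is restrictive.** We assume normality, equal cluster-period sizes and intervention effects that are constant over time.

Theorem 1 applies to the maximum likelihood fit used in [4], but we have not determined how close that fit comes to the bound.

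## Appendix A: Proof of Theorem 1

**Step 1: a family of covariance matrices.** Let $p=\min(L-1,n+1)$. Fix $s>0$ and $\sigma^2>a/b$. Fix $\Sigma_s$ and $\Sigma_\epsilon$ so that $P=\mathbf I$. Fix $\delta_2,\dots,\delta_L$ at any values and subtract them from the data. Endpoints beyond the first $p+1$ are taken independent of the rest, with a fixed law, and can be ignored.

Stack $\hat\delta^B,y_1,\dots,y_n$ as the rows of a matrix, and let this matrix be
$$\big(\ \delta_1e_1+\sigma(Z\theta+\zeta),\ \ ZU\ \big).$$
Here $Z$ is $(n+1)\times p$ and $\zeta\in\mathbb R^{n+1}$, and all their entries are independent standard normal. The parameters are a vector $\theta$ with $|\theta|^2\le s$, and an upper triangular matrix $U$ with positive diagonal.

The quadratic form of $Q^{-1}$ at a row $(y,x)$ is
$$(y/\sigma-xU^{-1}\theta)^2+|xU^{-1}|^2.$$
As $\|U^{-1}\|\to0$, it follows that $Q^{-1}\to\sigma^{-2}e_1e_1^\top$, uniformly in $\theta$. Hence $Q\succ(a/b)\mathbf I$ eventually, which is the condition $\Sigma_b\succ0$. Also
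$$\Omega_{11}\to(1+\sigma^{-2})^{-1},\qquad Q_{11}=\sigma^2(1+|\theta|^2).$$
If we then let $\sigma^2\downarrow a/b$, we obtain, uniformly in $\theta$,
$$\Omega_{11}\to1-w,\qquad g_1\to\bar g(|\theta|^2),\qquad\text{where }\ \bar g(\tau)=\Big(1-\frac{w\tau}{1+\tau}\Big)^{-1}.\tag{A1}$$

**Step 2: a prior for $\theta$.** Write $Z=OR$, where $O$ has orthonormal columns and $R$ is upper triangular with positive diagonal. By Bartlett's decomposition, $O$ is uniformly distributed and independent of $R$. The entries of $R$ are independent, with $R_{kk}\sim\chi_{n+2-k}$ and $R_{kj}\sim\mathcal N(0,1)$ for $j>k$.

Independently for each $k$, let $t_k$ be one coordinate of a uniform unit vector in $\mathbb R^{n+2-k}$. Define, for $k=p,p-1,\dots,1$,
$$\theta_k=t_k\Big(s-\sum_{j>k}\theta_j^2\Big)^{1/2}.$$
The product $R_{kk}t_k$ is standard normal, and
$$(R\theta)_k=R_{kk}t_k\Big(s-\sum_{j>k}\theta_j^2\Big)^{1/2}+\sum_{j>k}R_{kj}\theta_j .$$
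Given $t_j$ and row $j$ of $R$ for all $j>k$, this has law $\mathcal N(0,s)$. Therefore
$$R\theta\sim\mathcal N(0,s\mathbf I_p),\quad\text{independently of }O.\tag{A2}$$

Next, $1-|\theta|^2/s=\prod_k(1-t_k^2)$. The factors are independent with laws $\text{Beta}\{(n+1-k)/2,1/2\}$, so the product rule for beta variables gives
$$|\theta|^2/s\sim\text{Beta}\{p/2,(n+1-p)/2\}.$$
The leverage $\ell=|O^\top e_1|^2$ has the same law, with mean $p/(n+1)$. Both variables equal $1$ when $p=n+1$.

**Step 3: priors that hide $R$.** The group of upper triangular matrices with positive diagonal is solvable, and hence amenable. By Reiter's condition [15], there are compactly supported probability laws $\pi_M$ on this group with the following property: if $U\sim\pi_M$, then for each fixed $R$ the total variation distance between the laws of $RU$ and $U$ tends to zero as $M\to\infty$.

Multiplying $U$ by a constant preserves this property. We may therefore also assume that $\|U^{-1}\|\le1/M$ on the support of $\pi_M$.

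Draw $U\sim\pi_M$ independently of everything else. The other endpoints are observed through $ZU=O(RU)$. By dominated convergence, replacing $RU$ by an independent draw from $\pi_M$ changes the joint law of $(\delta_1,\theta,\text{data})$ by $o(1)$ in total variation.

Give the expectations of the period means an independent normal prior. Since $\pi_M$ has compact support, the prior variance can be taken so large that the period means are independent of everything else, again up to $o(1)$ in total variation.

Up to these errors, (A2) shows that the data consist of uninformative noise together with
$$\hat\delta_1^W\sim\mathcal N(\delta_1,1),\qquad O,\qquad y\mid O\sim\mathcal N\{\delta_1e_1,\ \sigma^2(\mathbf I+sOO^\top)\}.$$
Given $O$, this is a normal location experiment for $\delta_1$ with information
$$J=1+\sigma^{-2}\Big(1-\frac{s\ell}{1+s}\Big).$$
As $\sigma^2\downarrow a/b$,
$$(1-w)J\to1-\frac{ws\ell}{1+s}.\tag{A3}$$

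**Step 4: the risk bound.** Give $\delta_1$ the prior $\mathcal N(0,\kappa)$. In the experiment above, its posterior is normal with variance $1/(J+1/\kappa)$. The posterior mean minimizes the expectation of any truncated squared error loss.

Truncate the loss $(\hat\delta_1-\delta_1)^2/\Omega_{11}$ at a level $H$, so that the total variation errors have a vanishing effect. For any estimator, the prior mean of the truncated loss is at most its worst risk over $\{g_1\in\mathcal G\}$ plus $H\Pr(g_1\notin\mathcal G)$.

Let $M\to\infty$, then $\kappa\to\infty$, then $\sigma^2\downarrow a/b$. By (A1) and (A3), for every open set $\mathcal G$,
$$\mathcal R(\mathcal G)\ge E\min\left\{\frac{\xi^2}{1-ws\ell/(1+s)},\,H\right\}-H\Pr\{\bar g(s\ell)\notin\mathcal G\},\tag{A4}$$
where $\xi$ is standard normal and independent of $\ell$.

**Step 5: conclusions.** For (a), take $\mathcal G=\mathbb R$ and let $H,s\to\infty$. Jensen's inequality gives
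$$\mathcal R\ge E(1-w\ell)^{-1}\ge\{1-wp/(n+1)\}^{-1}.$$

For (b), we have $p=n+1$ and $\ell=1$. Choose $s$ with $\bar g(s)=g$ and let $H\to\infty$ in (A4). The claim about $\mathcal R$ follows from (a) and $P_{11}\le\Omega_{11}/(1-w)$.

For (c), $\ell\to\gamma'=\min(\gamma,1)$ in probability. Choose $s$ with $\bar g(s\gamma')=g$. Letting $I\to\infty$ and then $H\to\infty$ in (A4) gives the lower bound $\psi=\{1-ws\gamma'/(1+s)\}^{-1}$. Now
$$\frac1{\psi-1}-\frac1{g-1}=\frac{1+s}{ws\gamma'}-\frac{1+s\gamma'}{ws\gamma'}=\frac{1-\gamma'}{w\gamma'},$$
so $\psi=\Psi(g,\gamma)$.

For tests, use the same priors on the nuisance parameters under both hypotheses. For each $I$, choose $\sigma$ and $M$ so that all approximation errors are below $1/I$. Because $P^{-1}$ and $Q^{-1}$ are bounded, replacing $\delta_1=\eta\,\Omega_{11}^{1/2}$ by $\eta(1-w)^{1/2}$ also costs $o(1)$ in total variation.

The priors give $\{g_1\in\mathcal G\}$ probability tending to one. In the experiment of Step 3, the log likelihood ratio converges in law to $\mathcal N\{\mp\eta^2/(2\psi),\ \eta^2/\psi\}$ under the two hypotheses. The Neyman–Pearson lemma then bounds the average power by $\Phi(\eta\psi^{-1/2}-z_\alpha)+o(1)$, and the same bound follows for the infimum. ∎

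## Appendix B: Proof of Theorem 2

The root $\hat r$ is invariant, and $\hat\delta\{K(r)\}$ is equivariant, under linear transformations of the endpoints. We may therefore work in the coordinates (4).

Endpoint $l$ becomes a contrast $e^\top\delta$, which we scale so that $e^\top Pe=1$. Its promised variance is $\omega=e^\top PQe\in[1-w,1]$. By (3), a weight vector $v$ gives conditional variance
$$(e-v)^\top P(e-v)+v^\top Qv=\omega+|v-Pe|^2.\tag{B1}$$

Write $F\approx F'$ if, for each fixed $p$ and all large $n$, the $L^p$ norm of $F-F'$ is at most $Cn^{-1/2}$, where $C$ depends only on $p$ and $\varepsilon$. Note that $m\ge(T-1)n\ge n$. Also $\hat k_W,\hat k_B\in[\varepsilon,1]$, so $\hat r\in[\varepsilon,1/\varepsilon]$. Put $G=r\hat P+\hat Q$.

**Step 1: concentration.** Write the matrices with rows $x_i^\top$ and $y_i^\top$ as $Z_WP^{1/2}$ and $Z_BQ^{1/2}$, where $Z_W$ and $Z_B$ have independent standard normal entries. The operator norms of $Z_W/\sqrt m$ and $Z_B/\sqrt n$ have bounded moments of every order.

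The same holds for $\|G^{-1}\|$ when $n$ is large. Indeed $G\succeq\hat Q$ and $Q\succeq\varepsilon\mathbf I$, and by [20, Proposition 10.4],
$$\Pr\left\{\|Z_B^\dagger\|\ge\frac{\mathrm e\sqrt n}{n-L+1}\,t\right\}\le t^{-(n-L+1)}\qquad(t\ge1),$$
where $\dagger$ denotes the pseudoinverse. These bounds persist if one row is deleted.

Let $F(r)=f^\top\Pi f'$, where $f$ and $f'$ are deterministic vectors of norm at most one. Let $\Pi$ be a product of boundedly many factors, each of which is $Z_W/\sqrt m$, $Z_B/\sqrt n$, the transpose of one of these, $G^{-1}$, $r$, or a deterministic matrix of norm at most one.

The gradient of $F(r)$ in $(Z_W,Z_B)$ has norm at most $n^{-1/2}$ times a polynomial in the three operator norms above. The Gaussian Poincaré inequality $\|F-EF\|_p\le C_p\|\nabla F\|_p$ [21] gives $F(r)\approx EF(r)$.

The derivative of $F$ in $r$ is a finite sum of terms of the same kind. Integrating it gives
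$$\sup_{\varepsilon\le r\le1/\varepsilon}|F(r)-EF(r)|\approx0.\tag{B2}$$

Put $v=K(r)e$ and $u=e-v$. Then
$$v=rG^{-1}P^{1/2}(Z_W^\top Z_W/m)P^{1/2}e,\qquad |P^{1/2}e|=1.$$
Hence $|v|$ and $|P^{1/2}u|$ have bounded moments, and (B2) applies to all the linear and quadratic forms below. It also applies to $\hat k_W$ and $\hat k_B$, by summing diagonal entries.

**Step 2: deleting one residual.** Fix $r$. Let $v_-$ be the value of $v$ when $y_1$ is set to zero, and put $\ell_1=y_1^\top G^{-1}y_1/n$. Since $Gv=r\hat Pe=(G-y_1y_1^\top/n)v_-$, we have
$$v_--v=G^{-1}y_1(y_1^\top v_-)/n,\qquad y_1^\top v=(1-\ell_1)\,y_1^\top v_- .$$
The vector $v_-$ is independent of $y_1$. So $y_1^\top v_-$ has bounded moments and $|v-v_-|\approx0$. By (B2) and exchangeability, $1-\ell_1\approx E\hat k_B$.

For deterministic $f$ with $|f|\le1$, it follows that
$$E\,f^\top\hat Qv=E\,(y_1^\top f)(y_1^\top v)\approx(E\hat k_B)\,E\,f^\top Qv,$$
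$$E\,v^\top\hat Qv=E\,(y_1^\top v)^2\approx(E\hat k_B)^2\,E\,v^\top Qv.$$

The same argument applies to $u=G^{-1}\hat Qe$ and the residual $x_1$, whose leverage is $rx_1^\top G^{-1}x_1/m$. There it suffices that $f^\top Pf\le1$.

All errors are uniform in $r$. By (B2) we may remove the expectations and then set $r=\hat r$:
$$f^\top\hat Pu\approx\hat k_W\,f^\top Pu\quad(f^\top Pf\le1),\qquad f^\top\hat Qv\approx\hat k_B\,f^\top Qv\quad(|f|\le1),\tag{B3}$$
$$u^\top\hat Pu\approx\hat k_W^2\,u^\top Pu,\qquad v^\top\hat Qv\approx\hat k_B^2\,v^\top Qv.\tag{B4}$$

**Step 3: the weights are correctly centred.** Put $z=v-Pe=Qv-Pu$. The identity $r\hat Pu=\hat Qv$ and equation (6) give
$$\hat Pu/\hat k_W=\hat Qv/\hat k_B.$$
By (B3), therefore,
$$f^\top z\approx0\quad\text{for every deterministic }f\text{ with }|f|\le1.\tag{B5}$$

This has three consequences. First,
$$\hat\omega_l=e^\top\hat Pu/\hat k_W\approx e^\top Pu=\omega-(Pe)^\top z\approx\omega .$$
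Second, (B1) and (B4) now give $\hat\nu_l\approx|z|^2$.

Third, $z=\{K(\hat r)-P\}e$ is linear in $e$, so (B5) holds for any $e$ with $e^\top Pe\le1$. Take $e=f$ to be each coordinate vector in turn, and sum. This gives
$$\hat d/n\approx\operatorname{tr}(P)/n\le wL/n.\tag{B6}$$

**Step 4: the cost of estimating the weights.** Let $w_e=e^\top P^2Qe/\omega$, which lies in $[0,w]$. Since $u=Qe-z$ and $v=Pe+z$, (B5) gives
$$u^\top Pu\approx(1-w_e)\omega+z^\top Pz,\qquad v^\top Qv\approx w_e\omega+z^\top Qz.$$
By Step 3 and (B4),
$$\omega\approx\hat\omega_l\approx\hat k_W\,u^\top Pu+\hat k_B\,v^\top Qv.$$
Combining the last two displays,
$$\hat k_W\,z^\top Pz+\hat k_B\,z^\top Qz\ \approx\ \omega\left\{(1-w_e)\frac{\hat d}m+w_e\frac{L-\hat d}n\right\}.$$

The left side is at least $(1-L/n)|z|^2$. The expression in braces is linear in $w_e$, so it suffices to bound it at the two endpoints.

- At $w_e=0$ it is at most $\hat d/n$, which is controlled by (B6).
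- At $w_e=w$ it is at most $wL/n$, because $w\ge1/T$ and $m\ge(T-1)n$ imply $(1-w)/m\le w/n$.

Hence, up to an error of order $n^{-1/2}$ in every $L^p$,
$$|z|^2\le\omega\,\frac{wL}{n-L}.\tag{B7}$$

**Step 5: combining with the separate analysis.** The separate analysis has weight vector $\hat\lambda_le$. Its population version is $\lambda e$, where $\lambda=1/|e|^2$ and so $|\lambda e|\le1$.

In the original coordinates, $\hat P_{ll}/P_{ll}$ and $\hat Q_{ll}/Q_{ll}$ are normalized chi-squared variables. Thus $\hat\lambda_l/\lambda\approx1$ and $|\hat\lambda_le-\lambda e|\approx0$, whatever the value of $L$. By (B1),
$$\Delta:=|\lambda e-Pe|^2=(g_l-1)\omega.$$
This proves the final assertion of the theorem. With Step 3, the same chi-squared approximations give $\hat\Delta_l\approx\Delta$.

By (B1), the conditional variance of $\tilde\delta_l$ is
$$V=\omega+\big|\hat c_lz+(1-\hat c_l)(\hat\lambda_le-Pe)\big|^2.$$
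The cross term is negligible by (B5), applied with $f=\lambda e-Pe$. Since $0\le\hat c_l\le1$,
$$V\approx\hat\omega_l+\hat c_l^2\hat\nu_l+(1-\hat c_l)^2\hat\Delta_l=\hat\omega_l+\frac{\hat\Delta_l\hat\nu_l}{\hat\Delta_l+\hat\nu_l}=\hat\sigma_l^2.$$

On the positive quadrant, $xy/(x+y)$ is increasing and 1-Lipschitz in each argument. So (B7) gives $V\le\omega\Psi(g_l,L/n)$, up to an error of order $n^{-1/2}$ in every $L^p$.

Given $(\hat P,\hat Q)$, the estimator $\tilde\delta_l$ is exactly $\mathcal N(\delta_l,V)$. Taking expectations proves (a). Part (b) follows from $\hat\sigma_l^2\approx V$, $V\ge\varepsilon$ and the upper bound on $V$. ∎

## Appendix C: Proof of Theorem 3

The estimator is equivariant, so we again use the coordinates (4). Put
$$m'=m-n=(I-1)(T-2),\qquad\text{so that}\qquad m'\ge(T-2)n\ge2n.$$

The matrix $S$ is standard Wishart with $n$ degrees of freedom. Its inverse moments [22] are
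$$ES^{-1}=\frac{\mathbf I}{n-L-1},\qquad ES^{-2}=\frac{(n-1)\,\mathbf I}{(n-L)(n-L-1)(n-L-3)}.$$
Since $1+q=(n-1)/(n-L-3)$, we have
$$(n-L-1)^2ES^{-2}=\kappa\mathbf I,\qquad \kappa=(1+q)\Big(1-\frac1{n-L}\Big).$$

**Step 1: the error before averaging.** For $i\le n$ write $x_i=Pd_i+\zeta_i$, where $\zeta_i\sim\mathcal N(0,PQ)$ is independent of $d_i$. Then
$$K_0-P=(1-w)\{(n-L-1)S^{-1}\tilde P-P\}+wS^{-1}\sum_{i\le n}d_i\zeta_i^\top .$$
The two terms have mean zero and are uncorrelated. In particular $E\bar K=P$.

Consider the first column, and put $h=h_1$ and $t=\sum_{j\ne1}h_j\le wL$. Normal fourth moments give $E|\tilde Pe_1|^2=h^2+h(2h+t)/m'$. Hence
$$E|(K_0-P)e_1|^2=(1-w)^2\Big[\Big\{\kappa\Big(1+\frac2{m'}\Big)-1\Big\}h^2+\frac{\kappa ht}{m'}\Big]+\frac{w^2h(1-h)L}{n-L-1}.$$
Because $m'\ge2n$, we have $\kappa(1+2/m')\le1+q$. Also $L/(n-L-1)\le q$. Therefore
$$E|(K_0-P)e_1|^2\le(1-w)^2\Big\{qh^2+\frac{(1+q)ht}{m'}\Big\}+w^2q\,h(1-h).\tag{C1}$$

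**Step 2: the gain from averaging.** For $j\ne1$, let $\Xi_j=\sum_{i\le n}x_{ij}y_{i1}$. Changing the signs of all the $y_i$ shows that $E(\Xi_j\mid\hat P,\hat Q)=0$. Also $E\Xi_j^2=nh_j(1-h)$.

To find the covariance of $\Xi_j$ with $(K_0)_{j1}$, perturb the normal law by setting $\operatorname{cov}(x_{ij},y_{i1})=\tau$ for each $i\le n$. The score at $\tau=0$ is $\Xi_j/\{h_j(1-h)\}$. Under the perturbed law,
$$\operatorname{cov}(d_i)=C_\tau=\mathbf I-\tau(e_je_1^\top+e_1e_j^\top),\qquad E(d_ix_{i1})=he_1 .$$
The inverse Wishart mean and the unbiasedness of least squares give $E_\tau(K_0e_1)=hC_\tau^{-1}e_1$.

Differentiate the $j$th coordinate at $\tau=0$, which is permitted because $K_0$ is square integrable. This gives
$$E\{(K_0-\bar K)_{j1}\,\Xi_j\}=E\{(K_0)_{j1}\,\Xi_j\}=h\,h_j(1-h).$$
By the Cauchy–Schwarz inequality, $E(K_0-\bar K)_{j1}^2\ge h^2h_j(1-h)/n$. Summing over $j\ne1$,
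$$E|(K_0-\bar K)e_1|^2\ge h^2(1-h)t/n.\tag{C2}$$

**Step 3: the error after averaging.** Conditional expectation is an orthogonal projection, so we may subtract (C2) from (C1):
$$\frac{E|(\bar K-P)e_1|^2}{h(1-h)}\le\phi(h):=\frac{(1-w)^2qh}{1-h}+w^2q+t\left\{\frac{(1-w)^2(1+q)}{m'(1-h)}-\frac hn\right\}.$$
For fixed $t$, the function $\phi$ is convex on $[0,w]$. By (9),
$$\phi(w)=wq+t\left\{\frac{(1-w)(1+q)}{m'}-\frac wn\right\}\le wq.$$
Since $t\le wL$ and $(1+q)L/m'\le q$,
$$\phi(0)\le w^2q+(1-w)^2wq\le wq.$$
Thus $\phi(h)\le wq$ on $[0,w]$. The same argument applies to every column.

Changing the sign of any one endpoint preserves the law of the residuals. By equivariance, $E(\bar K-P)^\top(\bar K-P)$ is therefore diagonal. It follows that
$$E(\bar K-P)^\top(\bar K-P)\preceq wq\,\Omega .$$

**Step 4: shrinkage.** Write $c\bar K-P=c(\bar K-P)-(1-c)P$. We have $E\bar K=P$ and $P^2\preceq\{w/(1-w)\}\Omega$. So (3) shows that $\hat\delta(c\bar K)$ is unbiased, with
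$$\operatorname{cov}\{\hat\delta(c\bar K)\}\preceq\Big\{1+c^2wq+(1-c)^2\frac w{1-w}\Big\}\Omega=\Big(1-\frac{wq}{1+q}\Big)^{-1}\Omega .$$
Finally, $q/(1+q)=(L+2)/(I-3)$. ∎

## References

1. Hussey MA, Hughes JP. Design and analysis of stepped wedge cluster randomized trials. *Contemp Clin Trials.* 2007;28:182–191.
2. Hooper R, Teerenstra S, de Hoop E, Eldridge S. Sample size calculation for stepped wedge and other longitudinal cluster randomised trials. *Stat Med.* 2016;35:4718–4728.
3. Girling AJ, Hemming K. Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. *Stat Med.* 2016;35:2149–2166.
4. Davis-Plourde K, Taljaard M, Li F. Power analyses for stepped wedge designs with multivariate continuous outcomes. *Stat Med.* 2023;42:559–578. arXiv:2206.11978.
5. Wang H, Liu J, Cameron DB, et al. Optimal sample size calculation in cost-effectiveness longitudinal cluster randomized trials. arXiv:2603.19051; 2026.
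6. Kackar RN, Harville DA. Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J Am Stat Assoc.* 1984;79:853–862.
7. Kenward MG, Roger JH. Small sample inference for fixed effects from restricted maximum likelihood. *Biometrics.* 1997;53:983–997.
8. Yates F. The recovery of inter-block information in balanced incomplete block designs. *Ann Eugen.* 1940;10:317–325.
9. Graybill FA, Deal RB. Combining unbiased estimators. *Biometrics.* 1959;15:543–550.
10. Chiou WJ, Cohen A. On estimating a common multivariate normal mean vector. *Ann Inst Stat Math.* 1985;37:499–506.
11. Loh WL. Estimating the common mean of two multivariate normal distributions. *Ann Stat.* 1991;19:297–313.
12. Boca SM, Pfeiffer RM, Sampson JN. Multivariate meta-analysis with an increasing number of parameters. *Biom J.* 2017;59:496–510.
13. Mourtada J. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann Stat.* 2022;50:2157–2178.
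14. Dicker LH. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron J Stat.* 2013;7:1806–1834.
15. Bondar JV, Milnes P. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z Wahrsch Verw Gebiete.* 1981;57:103–128.
16. Golub GH, Heath M, Wahba G. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics.* 1979;21:215–223.
17. Scheffé H. On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann Math Stat.* 1943;14:35–44.
18. Efron B, Morris C. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika.* 1972;59:335–347.
19. Rao CR. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc Fifth Berkeley Symp.* 1967;1:355–372.
20. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness. *SIAM Rev.* 2011;53:217–288.
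21. Pisier G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1986;1206:167–241.
22. von Rosen D. Moments for the inverted Wishart distribution. *Scand J Stat.* 1988;15:97–109.
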